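\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\II}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\ora}{\mathrm{Oracle}}
\newcommand{\rep}{\mathrm{Repair}}
\newcommand{\aud}{\mathrm{Audit}}
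\newcommand{\trig}{\mathsf{T}}

\title{Every Approximation Oracle Can Be Repaired\\ for Combinatorial Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Combinatorial Thompson Sampling (\textsc{cts}) can have linear approximation regret when its oracle is inexact \citep{wang2018}. Logarithmic bounds are known for the greedy oracle \citep{kong2021} and for oracles that decompose into exactly solved sub-problems \citep{perrault2022}. We show that no such structure is needed. One memoryless black-box transformation, which makes three oracle calls on average and does not know $\alpha$, turns \emph{every} $\alpha$-approximation oracle into a randomized $\alpha$-approximation oracle with which the unmodified \textsc{cts} policy has the $\cO(\log(T)/\Delta)$ bound of the exact case, with the same dependence on all parameters in the leading term. This holds for smooth rewards that are convex or multi-affine in the means, and so for all linear problems. The reason is that an oracle caught being inexact has proved that its guarantee can be beaten, and the surplus pays for exploration. For arbitrary smooth rewards, a variant still has $\cO(\log(T))$ regret. Two lower bounds show that an efficient transformation must randomize, and that for arbitrary smooth rewards it cannot avoid $\log(T)/\Delta^2$.
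\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic multi-armed bandit, an agent repeatedly samples one of $n$ unknown distributions, called arms, and tries to earn nearly as much as it could if it knew their means $\bmu^*$. In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, it picks an \emph{action} $A$ from a large set $\cA$, earns $r(A,\bmu^*)$ in expectation, and sees the outcomes of the arms that $A$ triggers, of which there are at most $m$. The combinatorial work is left to an \emph{oracle}, which maps a guess of $\bmu^*$ to an action. Many of the underlying optimization problems are NP-hard, so the oracle is often only an $\alpha$-approximation algorithm. The agent is then compared with $\alpha$ times the optimal reward, and the shortfall is its \emph{approximation regret} \citep{kakade2009,chen2016}.

The optimistic policy \textsc{cucb} gives upper confidence bounds to the oracle. For monotone rewards it accepts any approximation oracle, with regret $\cO(nm\log(T)/\Delta)$ over $T$ rounds, where $\Delta$ is the smallest gap \citep{kveton2015,wang2017}. For independent arms the factor $m$ can be made polylogarithmic, but the optimistic policies that do so solve a harder optimization problem than the original one \citep{combes2015,degenne2016}.

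\emph{Combinatorial Thompson Sampling} (\textsc{cts}) follows \citet{thompson1933} and gives the oracle a posterior sample instead. With an exact oracle for the original problem, its regret is $\cO(n\log(m)\log(T)/\Delta)$ \citep{wang2018,perrault2020,perrault2022}. With an approximation oracle it can fail completely: \citet{wang2018} gave an example with linear regret. In that example, the sample of an arm that is never played decides which of two other arms the oracle returns, and nothing ever corrects that sample.

Later work looked for oracles on which this does not happen. \citet{kong2021} proved an $\cO(\log(T)/\Delta^2)$ bound for the greedy oracle. \citet{perrault2022} obtained $\cO(\log(T)/\Delta)$ under a condition called \textsc{reduce2exact}. It asks that the oracle solve a sequence of sub-problems exactly, that the gaps of these sub-problems control the approximation gap, and that the final action give feedback on all of them. He verified it for several classical algorithms, one of which (that of Christofides) had first to be modified by hand, and asked how far the condition extends. Each such verification reopens the proof of an approximation ratio. The question behind this line of work has remained open:
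\begin{quote}
\emph{Whenever a problem has an efficient $\alpha$-approximation algorithm, does it have one with which \textsc{cts} learns as well as with an exact oracle?}
\end{quote}

\paragraph{Contributions}
We answer yes for smooth rewards that are convex or multi-affine. We define one transformation, $\rep$, that uses the given oracle as a black box. It is an offline algorithm: it sees a single vector, and has no access to the round number, the counters or its own past calls. It keeps the ratio $\alpha$ exactly and makes three calls on average. Our main result, Theorem~\ref{thm:main}, states that \textsc{cts} run with the repaired oracle satisfies the regret bound of the exact case. Nothing is assumed about how the oracle works.

Theorem~\ref{thm:general} drops the assumption on the shape of the rewards and still gives logarithmic regret, with a worse constant. Theorem~\ref{thm:lower} shows that two features of these results are necessary for any memoryless transformation with subexponentially many calls. It must randomize, and for arbitrary smooth rewards it must pay $\log(T)/\Delta^2$.

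\paragraph{Further related work}
\citet{zhang2024} modify the posterior of \textsc{cts} to make its lower-order terms polynomial, for linear rewards and an exact oracle. Among optimistic policies that accept approximation oracles, \citet{liu2022} reduce the factor $m$ under a stronger, variance-modulated smoothness condition, and \citet{kim2025} reduce the number of oracle calls. \citet{glasgow2023} study the statistical limits of approximation regret in structured bandits.

We borrow several ideas. That the answers of an approximation oracle give convex constraints on the optimum underlies the method of \citet{kakade2009}. Running an algorithm on altered inputs and keeping the best output recalls the second-chance mechanisms of \citet{nisan2007}, and hiding a good solution from a black-box transformation is the method of \citet{chawla2012}. Charging a pessimistic sample to a more accurate one goes back to \citet{agrawal2013}, and \citet{wang2018} extended it to sets of arms.

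\paragraph{Limitations}
Our bound has a very large additive constant. Some exponential constant is unavoidable for \textsc{cts} even with an exact oracle \citep{wang2018,zhang2021}; see also Remark~\ref{rem:generic}. We treat Beta priors, independent arms, finitely many actions and deterministic input oracles, and $\rep$ must be able to evaluate $r$. We also need $r$ itself to be smooth in the observed arms. The $k$-center example of \citet{perrault2022} is not, so \textsc{reduce2exact} remains useful there.

\section{Model and definitions}\label{sec:model}

We use CMAB with probabilistically triggered arms \citep{chen2016,wang2017}. The action space $\cA$ is finite. In round $t$ the agent plays $A_t\in\cA$, a random set $S_t\subset[n]$ is triggered, and the outcomes $X_{i,t}\in[0,1]$ of the arms $i\in S_t$ are observed. Given all that precedes the play of $A_t=A$, arm $i$ is triggered with probability $p_i(A)$. We write
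\[
\trig(A)\triangleq\{i:p_i(A)>0\},\qquad m\triangleq\max_{A}|\trig(A)|,\qquad p^*\triangleq\min_{A,\ i\in\trig(A)}p_i(A).
\]
For each arm $i$ the agent knows an action $E_i$ with $i\in\trig(E_i)$, as it must to start by observing every arm. It also knows the reward function $r:\cA\times[0,1]^n\to[0,1]$, whose range is only a normalization. We let $A^*$ maximize $r(\cdot,\bmu^*)$, and $\cH_t$ be the history before round $t$.

\begin{assumption}[Approximation oracle]\label{ass:oracle}
$\ora:[0,1]^n\to\cA$ is a Borel map whose value $f(\bth)\triangleq r(\ora(\bth),\bth)$ satisfies $f(\bth)\ge\alpha\max_A r(A,\bth)$ for all $\bth$, where $\alpha\in(0,1]$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
There are $B_1,\dots,B_n>0$ such that, for all $A,\bth,\bth'$,
\[
|r(A,\bth)-r(A,\bth')|\le\sum_{i\in\trig(A)}B_i|\theta_i-\theta'_i|,\qquad
|r(A,\bth)-r(A,\bmu^*)|\le\sum_{i\in[n]}p_i(A)B_i|\theta_i-\mu^*_i|.
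\]
\end{assumption}

Both inequalities follow from the smoothness assumption of \citet{perrault2022}.

\begin{assumption}[Independent arms]\label{ass:indep}
The successive outcomes observed from the $n$ arms are read from $n$ independent i.i.d.\ sequences, with means $\mu^*_1,\dots,\mu^*_n$.
\end{assumption}

This holds for independent outcomes if triggering ignores them, or if arms are triggered one by one according to the outcomes already seen, as in a cascade.

\begin{assumption}[Shape of the rewards]\label{ass:shape}
Each function $r(A,\cdot)$ is convex or multi-affine (affine in each coordinate).
\end{assumption}

In both cases $r(A,\cdot)$ is \emph{separately convex}, that is, convex in each coordinate. The expectation of any function of independent Bernoulli outcomes is multi-affine.

Our repaired oracle is randomized. As \citet{perrault2022} does for randomized rounding, we regard its output as a distribution over actions and use the expected reward of that distribution.

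\begin{definition}[Approximation regret]\label{def:regret}
Let $b\triangleq\alpha\,r(A^*,\bmu^*)$, and let $\bth_t$ be the input of the oracle in round $t$. Then
\[
R_{T,\alpha}\triangleq\E\sum_{t=1}^T\Delta_t,\qquad\text{where}\quad
\Delta_t\triangleq\big(b-\E[r(A_t,\bmu^*)\mid\cH_t,\bth_t]\big)_+ .
\]
\end{definition}

A good round cannot make up for a bad one here. So $R_{T,\alpha}$ is at least the usual approximation regret $Tb-\E\sum_t r(A_t,\bmu^*)$, and our upper bounds apply to both.

\begin{definition}[Gaps]
For $A\in\cA$, let $\Delta(A)\triangleq(b-r(A,\bmu^*))_+$. Let $\Delta_{\min}$ be the smallest positive gap, and $\Delta_{i,\min}$ the smallest positive gap of an action with $i\in\trig(A)$. An empty minimum is set to $1$.
\end{definition}

\section{Combinatorial Thompson Sampling with a repaired oracle}\label{sec:cts}

\subsection{Algorithms}

Algorithm~\ref{alg:cts} is the policy of \citet{wang2018}, unchanged. Only the oracle plugged into it is new. That oracle is Algorithm~\ref{alg:repair}, where $\bth^{i\leftarrow x}$ is $\bth$ with coordinate $i$ replaced by $x$, and
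\[
h(s)\triangleq e^{-1/s}\quad\text{for }s\in(0,1],\qquad h(0)\triangleq0 .
\]
The function $h$ is increasing and satisfies $h(s)\le\min\{s/2,\,6s^3\}$.

\begin{algorithm}[ht]
\caption{\textsc{cts-beta}, run with the oracle $\rep$}\label{alg:cts}
\begin{algorithmic}
\STATE \textbf{For} $t=1,2,\dots$:
\STATE \quad Draw $\theta_{i,t}\sim\mathrm{Beta}(1+\text{successes of }i,\ 1+\text{failures of }i)$, independently for $i\in[n]$.
\STATE \quad Play $A_t=\rep(\bth_t)$.
\STATE \quad For $i\in S_t$, record a success with probability $X_{i,t}$ and a failure otherwise.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The repaired oracle}\label{alg:repair}
\begin{algorithmic}
\STATE $\aud(\bth)$:
\STATE \quad Set $\cL\leftarrow\{\ora(\bth)\}$ and $U\leftarrow f(\bth)$. With probability $1/2$, return $(\cL,U)$.
\STATE \quad Draw $i\in[n]$ and $x,z\in[0,1]$ uniformly and independently.
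\STATE \quad Set $(\cL',U')\leftarrow\aud(\bth^{i\leftarrow x})$ and $\cL\leftarrow\cL\cup\cL'\cup\{\ora(\bth^{i\leftarrow z})\}$.
\STATE \quad $(\star)$ If $\theta_i=\lambda x+(1-\lambda)z$ with $\lambda\in(0,1)$, set $U\leftarrow\min\{U,\ \lambda U'+(1-\lambda)f(\bth^{i\leftarrow z})\}$.
\STATE \quad Return $(\cL,U)$.
\STATE $\rep(\bth)$:
\STATE \quad Set $(\cL,U)\leftarrow\aud(\bth)$.
\STATE \quad Let $G$ maximize $r(\cdot,\bth)$ on $\cL$, preferring $\ora(\bth)$ in a tie. Set $s\leftarrow r(G,\bth)-U$.
\STATE \quad With probability $h(s)$, return $E_j$ for a uniform $j\in[n]$. Otherwise return $G$.
\end{algorithmic}
\end{algorithm}

The audit collects a list $\cL$ of actions and an upper bound $U$ on $\alpha$ times the optimum. We call $s\in[0,1]$ the \emph{surplus}. The number of recursive calls is geometric with mean $1$, and each adds two oracle calls to the first one. Hence $\rep$ makes three calls on average.

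\begin{lemma}\label{lem:valid}
If $g\le f$ is separately convex, then $g(\bth)\le U\le f(\bth)\le r(G,\bth)$, and the output of $\rep(\bth)$ has expected reward at least $g(\bth)$ at $\bth$. In particular, under Assumptions~\ref{ass:oracle} and~\ref{ass:shape}, $\rep$ is an $\alpha$-approximation oracle in expectation.
\end{lemma}

\begin{proof}
Only $g(\bth)\le U$ needs an argument. By induction on the depth of the recursion, the new value in $(\star)$ is at least $\lambda g(\bth^{i\leftarrow x})+(1-\lambda)g(\bth^{i\leftarrow z})\ge g(\bth)$. Given the audit, the expected reward is at least $r(G,\bth)-h(s)\ge U$. For the last claim, take $g=\alpha\,r(A,\cdot)$ for each $A$.
\end{proof}

Suppose $\ora$ maximizes exactly over $\cA$ or over a fixed subset of it. Then $f$ is itself separately convex, so $s=0$ and $\rep=\ora$. The repair acts only on oracles that contradict themselves.

\paragraph{Why an inexact oracle pays for its own exploration}
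Exploring with a fixed probability would lower the ratio, and a memoryless oracle cannot let that probability decay. It needs a proof that it can afford to explore.

Consider the failure described in Section~\ref{sec:intro}. The oracle returns a poor action at $\bth^{i\leftarrow x}$ and a better action $G$ at $\bth^{i\leftarrow z}$, and $G$ does not involve arm $i$. On the segment between these two points, the reward of $G$ is constant. The benchmark $\alpha\max_A r(A,\cdot)$ is convex there. It is at most the reward of $G$ at one end, and strictly below it at the other. Hence $G$ strictly beats the benchmark inside the segment, by an amount that can be computed from the two answers. So the behavior that keeps \textsc{cts} from learning arm $i$ also supplies the budget to observe it.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:oracle}--\ref{ass:shape} hold and let $\bmu^*\in(0,1)^n$. For all $T\ge2$, Algorithm~\ref{alg:cts} satisfies
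\[
R_{T,\alpha}\le c\sum_{i\in[n]}\frac{B_i^2\log(2m)\log(T)}{\Delta_{i,\min}}+C_0,
\]
where $c$ is a universal constant and $C_0$ depends neither on $T$ nor on the oracle.
\end{theorem}

The leading term is that of Theorem~1 of \citet{perrault2022}, which assumes an exact oracle. The proof is in Appendix~\ref{app:main}. It separates three sources of regret.

First, the sample may overestimate the action played. This gives the leading term, as in the exact case.

Second, the bound $U$ may fall below $b$ by a fixed amount. We show that the expected number of such rounds is finite. To do so, we move the coordinates of the sample toward $\bmu^*$ one at a time. At some step, either the oracle triggers the coordinate being moved, or its value jumps and the audit finds a surplus. In both cases that arm is observed from a sample that is more accurate than the one we started with. The audit is recursive so that this argument applies to $U$, and not only to $f$.

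Third, an action may meet the benchmark exactly. A surplus seen at $\bth_t$ may then not exist at $\bmu^*$, however close the two vectors are. A maximum principle shows that the arms responsible for such errors are observed far more often than these errors cause exploration.

\begin{remark}[Other benchmarks]\label{rem:g}
The proof uses Assumptions~\ref{ass:oracle} and~\ref{ass:shape} only through the function $g=\alpha\,r(A^*,\cdot)$. Theorem~\ref{thm:main} holds with $b=g(\bmu^*)$, and gaps measured from this $b$, for every Lipschitz function $g\le f$ that is convex or multi-affine.
\end{remark}

\subsection{Examples}

\paragraph{Linear problems}
Theorem~\ref{thm:main} applies to every deterministic approximation algorithm that maximizes a nonnegative weight over a family of sets, whether it uses local search, a primal-dual method or rounding. It also covers the minimization of a linear cost with ratio $\rho\ge1$. Take $r=1-\mathrm{cost}$ and $g=1-\rho\,\mathrm{cost}(A^*,\cdot)$ in Remark~\ref{rem:g}.

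\paragraph{Probabilistic maximum coverage}
The expected coverage of $k$ chosen vertices is multi-affine in the edge probabilities, so any oracle can be used. For the greedy oracle, the bound of \citet{perrault2022} contains the square of a weighted sum of smoothness constants over the $k$ greedy steps. Ours contains only the smoothness constants of the reward.

\paragraph{Travelling salesman problem}
An algorithm for the metric problem has no guarantee on $\bth_t$, which need not be a metric. Take as actions the closed walks of length at most $|V|^2$ that visit every vertex of $V$, with their cost divided by $|V|^2$. Run the algorithm on the shortest-path distances of $\bth$, and expand each edge of its tour into a shortest path. This gives an oracle with the same ratio on all of $[0,1]^n$.

To play a walk, shortcut it starting from a uniformly chosen step, as \citet{perrault2022} does for Christofides' algorithm. This does not increase the cost under the metric $\bmu^*$. An edge used $k$ times is observed with probability at least $k/|V|^2$, so Assumption~\ref{ass:smooth} holds with $B_i=1$. Theorem~\ref{thm:main} then applies, with the gaps of the walks, to any deterministic metric algorithm. This includes the one of \citet{karlin2023}, whose ratio is below $3/2$.

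\paragraph{A benchmark adapted to the oracle}
Let $\check f$ be the largest convex function below $f$. It has a supporting affine function at the interior point $\bmu^*$, so Remark~\ref{rem:g} gives logarithmic regret against $\check f(\bmu^*)$. For convex rewards, this number lies between $\alpha\,r(A^*,\bmu^*)$ and the benchmark $r(\ora(\bmu^*),\bmu^*)$ used by \citet{kong2021}.

\section{The case of arbitrary smooth rewards, and lower bounds}\label{sec:general}

\subsection{Analysis}

Let $\rep_0$ be Algorithm~\ref{alg:repair} without the line $(\star)$. Then $U=f(\bth)$, so $\rep_0$ is an $\alpha$-approximation oracle in expectation for any reward function.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{ass:oracle}--\ref{ass:indep}, for every $\bmu^*\in[0,1]^n$, \textsc{cts-beta} run with $\rep_0$ satisfies $R_{T,\alpha}\le C_1\log(T)$ for all $T\ge2$, where $C_1$ depends neither on $T$ nor on the oracle.
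\end{theorem}

The proof is in Appendix~\ref{app:general}. The rewards need not be monotone. The constant $C_1$ that we obtain is exponential in $n$.

\subsection{What no transformation can do}

A \emph{wrapper} is a measurable, possibly randomized procedure that takes $\bth$, has no memory between rounds, and may call $\ora$. It can evaluate and output only those actions that are given in advance or that the oracle has just returned. It is \emph{efficient} if it makes at most $2^{n-1}$ calls in expectation, for every input and every oracle.

\begin{theorem}\label{thm:lower}
Run \textsc{cts-beta} with any efficient wrapper, and let $\alpha=1/2$.
\begin{itemize}
\item[(i)] There is a problem satisfying the hypotheses of Theorem~\ref{thm:main} on which $\E\sum_{t\le T}\Delta(A_t)$ is not $o(T)$. In particular, if the wrapper is deterministic, $R_{T,\alpha}$ is not $o(T)$.
\item[(ii)] For every $\Delta\in(0,1/8]$, there is a problem satisfying Assumptions~\ref{ass:oracle}--\ref{ass:indep}, with $B_i=1$, $p^*=1$ and $\Delta_{\min}=\Delta$, on which
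\[
\liminf_{T\to\infty}\frac{R_{T,\alpha}}{\log(T)}\ge\frac1{3200\,n\Delta^2}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (i) shows that randomization, and the averaging over it in Definition~\ref{def:regret}, are both needed. It also gives a failure of \textsc{cts} that, unlike the example of \citet{wang2018}, cannot be cured by enumerating the actions. Part (ii) shows that Assumption~\ref{ass:shape} cannot simply be removed from Theorem~\ref{thm:main}.

\section{Conclusion}

For smooth linear, convex and multi-affine problems, the structure of the approximation algorithm is no obstacle to Thompson Sampling. Any such algorithm can be made compatible with \textsc{cts}, with no loss in its ratio or in the order of the leading regret term.

Three questions remain. The first is whether, for arbitrary smooth rewards, a wrapper can match Theorem~\ref{thm:lower}(ii) up to factors polynomial in $n$. The second is whether monotonicity can replace Assumption~\ref{ass:shape}. The third is whether the audit can work with Monte Carlo estimates of $r$, which an efficient implementation for influence maximization would require.

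\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\bmu=\bmu^*$ and $g=\alpha\,r(A^*,\cdot)$, so that $g\le f$ and $b=g(\bmu)$. Let $B\ge\max\{1,\sum_iB_i\}$ be a Lipschitz constant of $g$ for $\|\cdot\|_\infty$. Let $N_{i,t-1}$ count the observations of arm $i$ before round $t$. Let $\Prb_t$ and $\E_t$ denote conditioning on $\cH_t$, and let $\nu_{i,t}$ be the density of $\theta_{i,t}$ under $\Prb_t$. The variables of $\rep(\bth_t)$ are $G_t,U_t,s_t$.

For $J\subset[n]$, we write $(\by,\bw)$ for the vector equal to $\by$ on $J$ and to $\bw$ off $J$. We write $|D|$ for the Lebesgue measure of $D\subset[0,1]^J$. An action is \emph{silent on $J$} if $\trig(A)\cap J=\emptyset$. By Assumption~\ref{ass:smooth}, its reward then does not depend on the coordinates in $J$.

We use three properties of $\rep(\bth)$.
\begin{itemize}
\item[(R1)] It returns $\ora(\bth)$ with probability at least $1/2$, because $s=0$ when the audit stops at once. Given the audit, it returns $G$ with probability at least $1/2$.
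\item[(R2)] Given the audit, each arm is triggered with probability at least $h(s)p^*/n$.
\item[(R3)] For a Borel set $D\subset[0,1]^J$, with probability at least $(2n)^{-n}|D|$ the list $\cL$ contains $\ora(\by,\bth_{J^c})$ for some $\by\in D$. Indeed, this happens if the first $|J|$ recursive calls replace the coordinates of $J$, in increasing order, by those of a point of $D$.
\end{itemize}

\paragraph{Step 1: reduction to pessimistic rounds}
Fix $T\ge2$, and define
\[
L\triangleq12\log T+12n\log(3+2\log_2T)+2n,\qquad
\fA_t\triangleq\Big\{\sum_{i}(N_{i,t-1}+1)(\theta_{i,t}-\mu_i)^2\le L\Big\}.
\]
On $\fA_t$, Assumption~\ref{ass:smooth} and the Cauchy--Schwarz inequality give, for every $A$,
\begin{equation}\label{eq:width}
|r(A,\bth_t)-r(A,\bmu)|\le W_t(A)\triangleq\Big(L\sum_i\frac{p_i(A)^2B_i^2}{N_{i,t-1}+1}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:conf}
For $t\le T$, $\Prb[\neg\fA_t]\le2/T$.
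\end{lemma}

\begin{proof}
Let $M_{i,k}$ count the successes among the first $k$ observations of arm $i$. Let $V_i=\max_{1\le k\le T}(M_{i,k}-k\mu_i)^2/k$. Hoeffding's maximal inequality on each block $2^j\le k<2^{j+1}$ gives $\Prb[V_i\ge x]\le2(1+\log_2T)e^{-x}$. Hence $\E e^{V_i/2}\le3+2\log_2T$. The $V_i$ are independent, so by Markov's inequality, with probability at least $1-1/T$,
\[
\sum_iV_i\le2\log T+2n\log(3+2\log_2T).
\]
Now let $k=N_{i,t-1}$, let $\hat\mu_i=(M_{i,k}+1)/(k+2)$ be the mean of $\nu_{i,t}$, and let $V'_i=(k+1)(\theta_{i,t}-\hat\mu_i)^2$. A $\mathrm{Beta}(a,a')$ variable is sub-Gaussian with variance proxy $1/(4(a+a'+1))$ \citep{marchal2017}, so $\Prb_t[V'_i\ge x]\le2e^{-2x}$. The $V'_i$ are independent under $\Prb_t$, so their sum obeys the same bound as $\sum_iV_i$. Finally, $(k+1)(\hat\mu_i-\mu_i)^2\le2V_i+1$, which gives $(k+1)(\theta_{i,t}-\mu_i)^2\le2V'_i+4V_i+2$.
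\end{proof}

The next lemma is a form of the allocation argument of \citet{wang2018} and \citet{perrault2022}.

\begin{lemma}\label{lem:alloc}
Let $L'=2(2+\log(2m))L$. For all $\tau_1,\dots,\tau_n>0$,
\[
\E\sum_{t\le T}W_t(A_t)\,\II{W_t(A_t)\ge\tau_i\ \ \forall i\in\trig(A_t)}\le L'\sum_i\frac{B_i^2}{\tau_i}.
\]
Moreover, $\E\sum_{t\le T}\min\{W_t(A_t),1\}^3\le2L'\sum_iB_i^2$. With an extra factor $2$, both bounds hold with $G_t$ or $\ora(\bth_t)$ in place of $A_t$.
\end{lemma}

\begin{proof}
Let $v_i(k)=B_i\sqrt{L/k}$ and $w_i=p_i(A_t)v_i(N_{i,t-1}+1)$, so that $W\triangleq W_t(A_t)=(\sum_iw_i^2)^{1/2}$. Suppose that $W>0$ and that the indicator equals $1$. The arms with $w_i<W/\sqrt{2m}$ carry at most half of $W^2$. Each other arm has $w_i\ge\tau_i/\sqrt{2m}$ and $w_i^2/W\le\min\{w_i,w_i^2/\tau_i\}$. Therefore
\[
W\le2\sum_ip_i(A_t)\chi_i(N_{i,t-1}+1),\qquad
\chi_i\triangleq\min\{v_i,v_i^2/\tau_i\}\,\II{v_i\ge\tau_i/\sqrt{2m}}.
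\]
In expectation we may replace $p_i(A_t)$ by $\II{i\in S_t}$, and each value of the counter then appears at most once. Since $\chi_i$ is nonincreasing,
\[
\sum_{k\ge1}\chi_i(k)\le\int_0^\infty\chi_i(k)\,\mathrm dk=(2+\log(2m))LB_i^2/\tau_i .
\]
This proves the first bound. The second follows from $\min\{W,1\}^3\le2\int_0^1\tau W\,\II{W\ge\tau}\,\mathrm d\tau$. The last claim follows from (R1).
\end{proof}

Define the signed gap, the overestimation and the \emph{pessimism} of round $t$ by
\[
\gamma_t\triangleq b-r(G_t,\bmu),\qquad o_t\triangleq r(G_t,\bth_t)-r(G_t,\bmu),\qquad\pi_t\triangleq b-U_t .
\]
Then $\gamma_t+s_t=o_t+\pi_t$. Given the audit, the expected reward is at least $r(G_t,\bmu)-h(s_t)$. By Jensen's inequality, $\E\Delta_t\le\E\Delta'_t$, where $\Delta'_t\triangleq(\gamma_t+h(s_t))_+\le2$.

Fix $\delta_1\in(0,\Delta_{\min}/2]$. Suppose that $\fA_t$ holds, that $\pi_t\le\delta_1$ and that $\Delta'_t>0$.
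\begin{itemize}
\item If $\gamma_t>0$, then $\pi_t\le\gamma_t/2$, so $W_t(G_t)\ge o_t\ge\gamma_t/2+s_t$. Hence $\Delta'_t\le2W_t(G_t)$, and $W_t(G_t)\ge\Delta_{i,\min}/2$ for all $i\in\trig(G_t)$.
\item If $\gamma_t\le0$, then $\Delta'_t\le h(s_t)$ and $-\gamma_t<h(s_t)\le s_t/2$, so $o_t+\pi_t>s_t/2$. Hence $\pi_t>s_t/4$ or $o_t>s_t/4$. In the latter case, $\Delta'_t\le6s_t^3\le384\min\{W_t(G_t),1\}^3$.
\end{itemize}
Since $\Delta_{i,\min}\le1$, Lemmas~\ref{lem:conf} and~\ref{lem:alloc} give, for a universal constant $c_1$,
\begin{equation}\label{eq:decomp}
R_{T,\alpha}\le4+c_1L\sum_i\frac{B_i^2\log(2m)}{\Delta_{i,\min}}
+2\sum_{t\le T}\Prb[\pi_t>\delta_1]
+\sum_{t\le T}\E\big[h(s_t)\,\II{s_t/4<\pi_t\le\delta_1}\big].
\end{equation}

\paragraph{Step 2: comparing an inaccurate sample with an accurate one}
For an arm $j$ and $\varepsilon\in(0,1)$, we use two kinds of pairs $(X_j,Z_j)$ of subsets of $[0,1]$, always with $X_j\ne\emptyset$. Let $\omega\triangleq\min_i\min\{\mu_i,1-\mu_i\}$.
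\begin{itemize}
\item A \emph{one-sided pair} has a sign $\sigma_j\in\{-1,1\}$, and
\[X_j=\{x:\sigma_j(x-\mu_j)>5\varepsilon\},\qquad Z_j=\{y:\varepsilon\le\sigma_j(y-\mu_j)\le4\varepsilon\}.\]
\item A \emph{two-sided pair} requires $\omega>0$, and
\[X_j=\{x:|x-\mu_j|>\varepsilon\},\qquad Z_j=\{y:|y-\mu_j|\le\omega\varepsilon^2/2\}.\]
\end{itemize}
In both cases $Z_j$ is a compact subset of $(0,1)$. We write $X_J$ and $Z_J$ for the products over $j\in J$, and define
\[
\Lambda_{J,t}\triangleq\prod_{j\in J}\frac{\sup_{X_j}\nu_{j,t}}{\inf_{Z_j}\nu_{j,t}},\qquad
P_{J,t}\triangleq\Prb_t[S_t\cap J\ne\emptyset].
\]

\begin{lemma}\label{lem:ratio}
Let $J\neq\emptyset$. For one-sided pairs, $\E\sum_{t\ge1}\Lambda_{J,t}P_{J,t}\le(4\varepsilon^2)^{-2|J|}$. For two-sided pairs, $\E\sum_{t\ge1}\Lambda_{J,t}^{1/2}P_{J,t}\le(\varepsilon^2/4)^{-2|J|}$.
\end{lemma}

\begin{proof}
Let $(a,\kappa)=(1,4\varepsilon^2)$ in the first case and $(a,\kappa)=(1/2,\varepsilon^2/4)$ in the second. We first check that, for $x\in X_j$ and $y\in Z_j$,
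\[
\Phi(x,y)\triangleq\mu_j\Big(\frac xy\Big)^a+(1-\mu_j)\Big(\frac{1-x}{1-y}\Big)^a\le1-\kappa .
\]
In the first case, $\Phi=1-(x-y)(y-\mu_j)/(y(1-y))\le1-4\varepsilon^2$. In the second, $y/\mu_j$ and $(1-y)/(1-\mu_j)$ are both at least $1-\varepsilon^2/2$, so
\[
\Phi^2\le\frac{\big(\sqrt{\mu_jx}+\sqrt{(1-\mu_j)(1-x)}\big)^2}{1-\varepsilon^2/2}
\le\frac{1-(x-\mu_j)^2}{1-\varepsilon^2/2}\le1-\frac{\varepsilon^2}2\le(1-\kappa)^2 .
\]
After $k$ observations of arm $j$, of which $M$ are successes, the factor of this arm in $\Lambda_{J,t}$ is
\[
\Lambda_j(k)\triangleq\sup_{x\in X_j,\,y\in Z_j}\Big(\frac xy\Big)^M\Big(\frac{1-x}{1-y}\Big)^{k-M}.
\]
Fix one of the $k+1$ values of $M$. Its probability times $\Lambda_j(k)^a$ is the supremum over $(x,y)$ of one term in the binomial expansion of $\Phi(x,y)^k$. Hence $\E\Lambda_j(k)^a\le(k+1)(1-\kappa)^k$, and these bounds sum to $\kappa^{-2}$ over $k\ge0$.

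Since $\Lambda_{J,t}$ is $\cH_t$-measurable, we may replace $P_{J,t}$ by $\II{S_t\cap J\ne\emptyset}$. Each round that is then counted increases a counter in $J$. So the sum over $t$ is at most $\prod_{j\in J}\sum_{k\ge0}\Lambda_j(k)^a$. These factors are independent by Assumption~\ref{ass:indep}.
\end{proof}

The following lemma covers two situations. In the first, the oracle often triggers $J$ when the sample is accurate on $J$. In the second, the audit can find a better action. For $\bw\in[0,1]^{J^c}$, let
\[
D_J(\bw)\triangleq\{\by\in Z_J:\ \ora(\by,\bw)\text{ is not silent on }J\}.
\]

\begin{lemma}\label{lem:two}
Take pairs of either kind on $J\ne\emptyset$. Let $v>0$ and $\xi\in(0,1]$, and let $\Theta$ be a Borel set of vectors with $\bth_J\in X_J$.
\begin{itemize}
\item[(a)] If $|D_J(\bth_{J^c})|\ge v$ for all $\bth\in\Theta$, then $\Prb_t[\bth_t\in\Theta]\le2\Lambda_{J,t}P_{J,t}/(vp^*)$.
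\item[(b)] Suppose that, for all $\bth\in\Theta$, the set $\{\by:r(\ora(\by,\bth_{J^c}),\bth)\ge f(\bth)+\xi\}$ has measure at least $v$. Then
\[
\sum_{t\le T}\Prb[\bth_t\in\Theta]\le\frac{n(2n)^n}{v\,h(\xi)\,p^*}\Big(\frac L{\varepsilon^2}+2\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on $\cH_t$ and on the coordinates $\bw$ of $\bth_t$ off $J$. We may assume $|D_J(\bw)|\ge v$. The coordinates in $J$ fall in $X_J$ with probability at most $\prod_j\sup_{X_j}\nu_{j,t}$. They fall in $D_J(\bw)$ with probability at least $v\prod_j\inf_{Z_j}\nu_{j,t}$. In the latter case, by (R1), an arm of $J$ is triggered with probability at least $p^*/2$. Now integrate over $\bw$.

(b) Fix $j\in J$. By (R3) and $U\le f(\bth)$, an input in $\Theta$ gives $s\ge\xi$ with probability at least $(2n)^{-n}v$. By (R2),
\[
\Prb[\bth_t\in\Theta]\le\frac{n(2n)^n}{v\,h(\xi)\,p^*}\ \Prb\big[j\in S_t,\ |\theta_{j,t}-\mu_j|>\varepsilon\big].
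\]
On $\fA_t$ the last event forces $N_{j,t-1}+1\le L/\varepsilon^2$, and it increases this counter. So it occurs together with $\fA_t$ at most $L/\varepsilon^2$ times. Lemma~\ref{lem:conf} handles the other rounds.
\end{proof}

\paragraph{Step 3: bound on large pessimism}
This step is where the line $(\star)$ is used.

\begin{lemma}\label{lem:large}
For every $\delta\in(0,1]$, $\sum_{t\ge1}\Prb[\pi_t>\delta]$ is bounded by a finite function of $\delta$, $n$, $B$ and $p^*$.
\end{lemma}

\begin{proof}
Let
\[
\varepsilon=\frac{\delta}{10B},\qquad\eta=\frac{\delta}{2n},\qquad K=\frac{6n^2}{\varepsilon^2p^*h(\varepsilon\eta)} .
\]
Let $\varphi_\ell(\bth)$ be the probability that $\aud(\bth)$ returns $U<\ell$. Let $\psi_i(\bth)$ be the probability that playing $\rep(\bth)$ triggers arm $i$. We claim that, for every one-sided pair $(X_i,Z_i)$, every level $\ell$ and every value $\bw$ of the other coordinates,
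\begin{equation}\label{eq:line}
I\triangleq\int_{X_i}\varphi_\ell(x,\bw)\,\mathrm dx\ \le\ K\int_{Z_i}\big(\varphi_{\ell+\eta}(y,\bw)+\psi_i(y,\bw)\big)\,\mathrm dy .
\end{equation}
Note that $I\le1$. Consider the points $z$ with $\varepsilon\le\sigma_i(z-\mu_i)\le2\varepsilon$. One of the following three properties holds on a set $D$ of such points with $|D|\ge\varepsilon/3$.
\begin{itemize}
\item[1)] $f(z,\bw)<\ell+\eta$. Since $U\le f$, we have $\varphi_{\ell+\eta}(\cdot,\bw)=1$ on $D$, and \eqref{eq:line} follows.
\item[2)] $\ora(z,\bw)$ is not silent on $\{i\}$. By (R1), $\psi_i(\cdot,\bw)\ge p^*/2$ on $D$, and \eqref{eq:line} follows.
\item[3)] $f(z,\bw)\ge\ell+\eta$ and $\ora(z,\bw)$ is silent on $\{i\}$.
\end{itemize}
In case 3), take any $y$ with $3\varepsilon\le\sigma_i(y-\mu_i)\le4\varepsilon$ and run the audit at $(y,\bw)$. With probability at least $\frac1{2n}\cdot\frac\varepsilon3\cdot I$, it draws the arm $i$, a point $z\in D$ and a point $x\in X_i$, and its recursive call returns $U'<\ell$. Then $y=\lambda x+(1-\lambda)z$ with $\varepsilon\le\lambda<1$. The list contains the silent action $\ora(z,\bw)$, whose reward at $(y,\bw)$ is $f(z,\bw)$. So $(\star)$ gives
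\[
s\ge f(z,\bw)-\lambda U'-(1-\lambda)f(z,\bw)=\lambda\big(f(z,\bw)-U'\big)\ge\varepsilon\eta .
\]
By (R2), $\psi_i(y,\bw)\ge\varepsilon I\,h(\varepsilon\eta)p^*/(6n^2)$. Integrating over these $y$ proves \eqref{eq:line}.

Now split $[0,1]^n$ into at most $3^n$ boxes, according to whether each $\theta_i-\mu_i$ is below $-5\varepsilon$, above $5\varepsilon$, or in between. Let $Q_0$ be one of them. Let $i_1,\dots,i_d$ be its coordinates of the first two types; its side along each of these is the set $X_i$ of a one-sided pair. Obtain $Q_k$ from $Q_0$ by replacing $X_i$ with $Z_i$ for all $i\in J_k\triangleq\{i_1,\dots,i_k\}$. Set
\[
q_k\triangleq\Prb_t[\bth_t\in Q_k,\ U_t<b-\delta+k\eta].
\]
Apply \eqref{eq:line} to the arm $i_k$. Bound its density from above on $X_{i_k}$ and from below on $Z_{i_k}$, and integrate over the other coordinates. This gives
\[
q_{k-1}\le K\Lambda_{\{i_k\},t}\,\big(q_k+P_{\{i_k\},t}\big).
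\]
On $Q_d$ we have $\|\bth-\bmu\|_\infty\le5\varepsilon$, so Lemma~\ref{lem:valid} gives $U\ge g(\bth)\ge b-\delta/2\ge b-\delta+d\eta$. Thus $q_d=0$, and
\[
\Prb_t[\bth_t\in Q_0,\ \pi_t>\delta]=q_0\le\sum_{k=1}^dK^k\Lambda_{J_k,t}P_{J_k,t}.
\]
Summing over rounds and boxes, Lemma~\ref{lem:ratio} yields $\sum_t\Prb[\pi_t>\delta]\le n\,(3K)^n(4\varepsilon^2)^{-2n}$.
\end{proof}

\paragraph{Step 4: bound on small pessimism}
The bound of Step 3 grows too fast as $\delta\to0$ to control the last term of \eqref{eq:decomp}. For that term we use a maximum principle.

\begin{lemma}\label{lem:max}
Let $0<\rho\le\omega$. Suppose $g(\bth_J,\bmu_{J^c})\le b-\beta$ for some $\beta>0$. Then some $\by^0$ with $\|\by^0-\bmu_J\|_\infty\le\rho$ satisfies $g(\by^0,\bmu_{J^c})\ge b+\beta\rho^n/2^{n+1}$.
\end{lemma}

\begin{proof}
Let $F(\bu)=g(\bmu_J+\bu,\bmu_{J^c})-b$ and $\bu^0=\bth_J-\bmu_J$. Then $F(0)=0$, $F(\bu^0)\le-\beta$ and $\|\bu^0\|_\infty\le1$. If $g$ is convex, then $F(-\rho\bu^0)\ge\rho\beta$.

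If $g$ is multi-affine, then $F(\bu)=\sum_{\emptyset\ne S\subset J}a_S\prod_{j\in S}u_j$, and $|a_S|\ge\beta/2^n$ for some $S$. Let $\bu$ be uniform on $\{-\rho,\rho\}^J$. Then $\E F(\bu)=0$, and so
\[
|a_S|\rho^{|S|}=\Big|\E\Big[F(\bu)\prod_{j\in S}\mathrm{sign}(u_j)\Big]\Big|\le\E|F(\bu)|=2\,\E F(\bu)_+\le2\max_{\{-\rho,\rho\}^J}F.\qedhere
\]
\end{proof}

Let $\zeta$ be the smallest positive value of $r(A,\bmu)-b$ over $\cA$, capped at $1$, or $1$ if there is no such value. In the rest of this step, $C$ denotes numbers that depend only on $n,B,p^*,\omega$ and $\zeta$.

\begin{lemma}\label{lem:small}
For $0<\delta\le\zeta/16$,
\[
\sum_{t\le T}\E\big[h(s_t)\,\II{\pi_t>\delta,\ s_t<8\delta}\big]\le\delta^{-C}\sqrt{h(8\delta)}\,L .
\]
\end{lemma}

\begin{proof}
On the event in the statement, Lemma~\ref{lem:valid} shows that $\bth_t$ lies in
\[
\Theta\triangleq\{\bth:\ g(\bth)<b-\delta,\ f(\bth)<b+7\delta\}.
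\]
Define scales by $\varepsilon_0=\delta$ and, for $0\le k\le n$,
\[
\rho_k=\omega\varepsilon_k^2/4,\qquad\varepsilon_{k+1}=\delta\rho_k^n/(2^{n+4}B).
\]
They satisfy $\delta^C\le\varepsilon_{k+1}\le\rho_k<\varepsilon_k$. For each $\bth$, one of the $n+1$ intervals $(\varepsilon_{k+1},\varepsilon_k]$ contains none of the $n$ numbers $|\theta_i-\mu_i|$. So $\Theta$ is covered by the sets
\[
\Theta_{k,J}\triangleq\{\bth\in\Theta:\ |\theta_j-\mu_j|>\varepsilon_k\text{ for }j\in J,\ \ |\theta_j-\mu_j|\le\varepsilon_{k+1}\text{ for }j\notin J\}.
\]
There are at most $(n+1)2^n$ of them, so it suffices to treat one. Write $\varepsilon=\varepsilon_k$, $\varepsilon'=\varepsilon_{k+1}$, $\rho=\rho_k$ and $v=(\varepsilon')^n$. Since $B\varepsilon'\le\delta/2$, the set $\Theta_{k,\emptyset}$ is empty, so we may assume $J\ne\emptyset$. We use the two-sided pairs with parameter $\varepsilon$. Split $\Theta_{k,J}$ into the part $\Theta^1$ where $|D_J(\bth_{J^c})|\ge v$, and the rest $\Theta^2$.

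\textbf{Samples in $\Theta^1$.} Let $q_t=\E_t[h(s_t)\,\II{\bth_t\in\Theta^1,\ s_t<8\delta}]$. Lemma~\ref{lem:two}(a) and (R2) give, respectively,
\[
q_t\le\frac{2h(8\delta)}{vp^*}\Lambda_{J,t}P_{J,t},\qquad q_t\le\E_t[h(s_t)]\le\frac n{p^*}P_{J,t}.
\]
Take the geometric mean of these two bounds and apply Lemma~\ref{lem:ratio}. We get $\E\sum_tq_t\le\delta^{-C}\sqrt{h(8\delta)}$.

\textbf{Samples in $\Theta^2$.} Let $\bth\in\Theta^2$ and $\bw=\bth_{J^c}$. We have $g(\bth_J,\bmu_{J^c})\le g(\bth)+B\varepsilon'\le b-\delta/2$. Lemma~\ref{lem:max} gives a point $\by^0$ within $\rho$ of $\bmu_J$ such that
\[
g(\by^0,\bmu_{J^c})\ge b+\delta\rho^n/2^{n+2}=b+4B\varepsilon' .
\]
The cube $\{\by:\|\by-\by^0\|_\infty\le\varepsilon'\}$ lies in $Z_J$ and has measure at least $2v$. Since $|D_J(\bw)|<v$, on a part of this cube of measure at least $v$ the action $A=\ora(\by,\bw)$ is silent on $J$. For such an action,
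\[
r(A,\bmu)\ge f(\by,\bw)-B\varepsilon'\ge g(\by,\bw)-B\varepsilon'\ge b+2B\varepsilon'>b .
\]
By the definition of $\zeta$, this forces $r(A,\bmu)\ge b+\zeta$. Using silence again,
\[
r(A,\bth)\ge b+\zeta-B\varepsilon'\ge f(\bth)+\zeta-8\delta\ge f(\bth)+\zeta/2 .
\]
Lemma~\ref{lem:two}(b) with $\xi=\zeta/2$ gives $\sum_{t\le T}\Prb[\bth_t\in\Theta^2]\le\delta^{-C}L$. Each of these rounds contributes at most $h(8\delta)\le\sqrt{h(8\delta)}$.
\end{proof}

\paragraph{Step 5: conclusion}
Take $\delta_1\le\min\{\Delta_{\min}/2,\ \zeta/8\}$. If $s_t/4<\pi_t\le\delta_1$, then $\delta<\pi_t\le2\delta$ and $s_t<8\delta$ for some $\delta\in\{\delta_1/2,\delta_1/4,\dots\}$. By Lemma~\ref{lem:small}, the last term of \eqref{eq:decomp} is at most
\[
L\sum_{\delta\in\{\delta_1/2,\,\delta_1/4,\dots\}}\delta^{-C}e^{-1/(16\delta)} .
\]
This series tends to $0$ with $\delta_1$. Choose $\delta_1$, independently of $T$ and of the oracle, so that the series is at most $\sum_iB_i^2$. The last term of \eqref{eq:decomp} is then absorbed in the second. By Lemma~\ref{lem:large}, the third term is bounded uniformly in $T$. Finally, $L-13\log T$ is bounded above by a function of $n$. This proves Theorem~\ref{thm:main}.\qed

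\begin{remark}\label{rem:generic}
Suppose that no action has reward exactly $b$, and take $\delta_1=\frac12\min_A|r(A,\bmu)-b|$. In the case $\gamma_t\le0$ of Step 1, we then have $s_t/4>-\gamma_t/2\ge\delta_1\ge\pi_t$. So the last term of \eqref{eq:decomp} does not arise, and Step 4 is not needed. On such instances, Theorem~\ref{thm:main} holds for all separately convex rewards and all $\bmu^*\in[0,1]^n$. It also holds with $h(s)=s^3/2$, in which case $C_0=(2nB/(p^*\delta_1))^{\cO(n)}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Properties (R1)--(R3), Step 1 and the one-sided parts of Step 2 use neither $(\star)$, nor Assumption~\ref{ass:shape}, nor $\omega>0$. So \eqref{eq:decomp} holds for $\rep_0$, now with $\pi_t=b-f(\bth_t)$. Take $\delta_1=\Delta_{\min}/2$. We show that the last two terms of \eqref{eq:decomp} are $\cO(L)$.

\paragraph{Small pessimism}
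Suppose $s_t/4<\pi_t\le\delta_1$, and let $A=\ora(\bth_t)$, so that $r(A,\bth_t)=b-\pi_t$. Either $r(A,\bmu)\ge b$ or $r(A,\bmu)\le b-2\delta_1$. In both cases $|r(A,\bth_t)-r(A,\bmu)|\ge\pi_t>s_t/4$. On $\fA_t$, \eqref{eq:width} then gives $h(s_t)\le384\min\{W_t(A),1\}^3$. By Lemmas~\ref{lem:conf} and~\ref{lem:alloc}, the last term of \eqref{eq:decomp} is $\cO(L)$.

\paragraph{Large pessimism}
Let $\varepsilon=\delta_1/(10B)$ and $v=\varepsilon^n$. Whenever $\|\bth-\bmu\|_\infty\le5\varepsilon$, we have $f(\bth)\ge g(\bth)\ge b-\delta_1/2$. Split the set $\{f<b-\delta_1\}$ along the boxes of Step 3. Each nonempty piece has a set $J\ne\emptyset$ of coordinates farther than $5\varepsilon$ from their means, with one-sided pairs on $J$.

The part of the piece where $|D_J(\bth_{J^c})|\ge v$ is visited a bounded number of times in expectation, by Lemmas~\ref{lem:two}(a) and~\ref{lem:ratio}.

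Take $\bth$ in the other part. Since $|Z_J|=(3\varepsilon)^{|J|}\ge2v$, the action $A=\ora(\by,\bth_{J^c})$ is silent on $J$ for a set of $\by\in Z_J$ of measure at least $v$. For these $\by$,
\[
r(A,\bth)=f(\by,\bth_{J^c})\ge b-\delta_1/2\ge f(\bth)+\delta_1/2 .
\]
By Lemma~\ref{lem:two}(b), this part is visited $\cO(L)$ times in expectation.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The problems are indexed by $\bsig\in\{-1,1\}^n$. They have independent Bernoulli outcomes and four actions.
\begin{itemize}
\item $A^0$ has reward $1/4$ and triggers nothing. $E$ has reward $0$ and triggers every arm. These two actions are given in advance.
\item $A^1$ has a constant reward and triggers nothing. $A^2$ triggers every arm. Their rewards are specified below.
\end{itemize}
The oracle returns $A^1$ on the orthant $\{\bth:\sigma_i(\theta_i-1/2)>0\text{ for all }i\}$, and $A^0$ elsewhere. So the wrapper never outputs $A^2$.

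Let $F_{\bsig}(\bth)$ be the probability that the wrapper does not see $A^1$ on input $\bth$. Compare its run with its run, on the same coins, against the oracle that always returns $A^0$. The two runs agree until a query falls in the orthant of $\bsig$. The orthants are disjoint, so $\sum_{\bsig}(1-F_{\bsig}(\bth))\le2^{n-1}$. Hence, for any cube $Q$, there is a $\bsig$ with
\begin{equation}\label{eq:hidden}
\int_QF_{\bsig}(\bth)\,\mathrm d\bth\ge|Q|/2 .
\end{equation}

\paragraph{Proof of (i)}
Let $r(A^1,\cdot)=1/2$ and $r(A^2,\bth)=\prod_i\big(1/2+\sigma_i(\theta_i-1/2)\big)$. All rewards are multi-affine and smooth with $B_i=1$. The optimum equals $1/2$ outside the orthant and is at most $1$ inside it, so the oracle has ratio $1/2$. Choose $\bsig$ by \eqref{eq:hidden} with $Q=[0,1]^n$. Let $q$ be the probability that the wrapper outputs $E$ on a uniform input.

Suppose $q>0$, and draw $\bmu^*$ uniformly. The beliefs of \textsc{cts-beta} are then the true posteriors, so every $\bth_t$ is uniform. Thus $E$ is played $qT$ times on average, and $\Delta(E)\ge1/4$ for every $\bmu^*$. By dominated convergence, $\E\sum_{t\le T}\Delta(A_t)$ cannot be $o(T)$ for all $\bmu^*\in(0,1)^n$.

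Suppose $q=0$. Then almost surely no arm is ever observed, and every $\bth_t$ is uniform. By \eqref{eq:hidden}, $A^0$ is played with probability at least $1/2$ in each round. Its gap is positive at any $\bmu^*\in(0,1)^n$ with $r(A^2,\bmu^*)>1/2$.

For a deterministic wrapper, $\Delta_t=\Delta(A_t)$, which gives the last claim.

\paragraph{Proof of (ii)}
Let $r(A^1,\cdot)=1/4+\Delta$ and
\[
r(A^2,\bth)=\tfrac12+\min\Big\{2\Delta,\ \big(\min_i\sigma_i(\theta_i-\tfrac12)\big)_+\Big\}.
\]
The rewards are smooth with $B_i=1$, and the oracle again has ratio $1/2$. Choose $\bsig$ by \eqref{eq:hidden} with $Q=[1/2-2\Delta,\,1/2+2\Delta]^n$, and let $\mu_i^*=1/2+2\Delta\sigma_i$. Then $b=1/4+\Delta$. No action available to the wrapper has reward above $b$, so $R_{T,\alpha}=\E\sum_t\Delta(A_t)$. Each play of $E$ costs at least $1/4$. Each round in which the wrapper does not see $A^1$ costs at least $\Delta$.

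After $N$ plays of $E$, the posterior density is at least the likelihood divided by its maximum. The likelihood is log-concave, so its minimum on $Q$ is attained at a vertex. The Kullback--Leibler divergence from $\bmu^*$ to a vertex of $Q$ is at most $n(4\Delta)^2/(3/16)<100n\Delta^2$. By the strong law of large numbers, there is $\kappa>0$ such that, with probability at least $3/4$, the posterior density on $Q$ is at least $\kappa e^{-100n\Delta^2N}$ for all $N$.

Let $N^*=\log(T)/(200n\Delta^2)$. If $E$ is played more than $N^*$ times by round $T$ with probability at least $1/4$, then $R_{T,\alpha}\ge N^*/16$. Otherwise, in each round $t\le T$, the density on $Q$ is at least $\kappa/\sqrt T$ with probability at least $1/2$. Then \eqref{eq:hidden} gives $R_{T,\alpha}\ge\kappa\Delta|Q|\sqrt T/4$, which exceeds $N^*/16$ for large $T$.\qed

\end{document}
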